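\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Modifying Labels Alone Achieves Non-Discrimination in Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier trained on discrimination-free data can still discriminate. General guarantees therefore rely on changing the learner, correcting its output, or mixing the outputs of many training runs. In this paper, we prove that modifying the training labels is enough for every accurate learner on which no single label has much influence. Suppose that one label moves the accuracy and each of $k$ discrimination measures by at most $\beta$. Then there is a relabeling on which one run of the unmodified learner matches the best non-discriminatory mixture of the classifiers it competes with. Apart from the learner's own regret and sampling terms, the loss is $O(\min\{\beta\sqrt{k\log 2k},\sqrt{\beta\log 2k}\})$. No convexity is assumed, and $k$ may be exponentially large. We turn this into a one-phase framework and prove two lower bounds: (1) the loss is optimal up to $\sqrt{\log 2k}$, and up to a constant when $k\ge\beta^{-2}$; and (2) for fixed $k\ge4$ and small tolerance $\epsilon$, finding the modification of $n$ records takes $n^{\Theta(\min\{k,\,\epsilon^{-2}\log(2+k\epsilon^2)\})}$ training runs. For one measure, $O(\log n)$ runs suffice.
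\end{abstract}

\section{Introduction}

Methods for discrimination-aware classification intervene before, during, or after training. The pre-process methods change only the data \cite{kamiran,feldman,calmon}, the in-process methods change the training objective \cite{zafar}, and the post-process methods change the predictions \cite{hardt}. Only the first kind is available to a data owner who supplies a training pipeline but may alter neither the pipeline nor its output. It is also the hardest to analyze, because the learner stands between the modification and the predictions. Zhang, Wu and Wu \cite{zhang} showed that the discrimination in prediction is, up to sampling error, the discrimination in the training data plus an error bias of the classifier. They argued that a pre-process method should modify only labels. They also observed that the error bias moves whenever the data is modified, and so they added a second phase that tweaks the trained classifier.

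In our work, we ask whether that second phase is needed. The reductions of Agarwal et al.\ \cite{agarwal} and Kearns et al.\ \cite{kearns} are the closest results. They run a learner on reweighted and relabeled data and reach the optimal accuracy under non-discrimination constraints. However, their guarantee is for a mixture of many trained classifiers, each of which may discriminate heavily. Building the mixture, or derandomizing it \cite{cotter}, is again a second phase. Results for a single run rely on more structure. For example, the resampling in \cite{zeng} is designed for the Bayes classifier, and the binary search in \cite{omnifair} rests on a monotonicity property for one constraint. Sohn et al.\ \cite{sohn} transform both features and labels and give conditions under which downstream models become fairer. To our knowledge, no earlier result guarantees that one run of a black-box learner can be made non-discriminatory and optimally accurate through its labels.

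In this paper, we give such a guarantee. Besides competing with some class of classifiers, the learner needs only one property: a single label has a small influence $\beta$ on its accuracy and discrimination. The influence may tend to zero arbitrarily slowly, whereas the usual concentration argument needs $\beta=o(n^{-1/2})$. We obtain three results. (1) Cutting the shuffled data into a few blocks, and labeling each block by a simple rule, steers the learner to the performance of any mixture of the classifiers it competes with. This covers total and identifiable path-specific effects, equalized odds, and exponentially many subgroups. (2) The remaining loss is nearly the smallest possible, even for methods that also modify features. (3) We determine, up to a constant factor, the exponent of the number of training runs needed. A mixture can be found with a number of runs polynomial in $\log k$ and $1/\epsilon$ \cite{agarwal}. Thus, for these learners, the advantage of mixing is computational.

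Our proofs build on several known ideas. Expressing constraints as costs for the learner follows \cite{agarwal}. Choosing mixture weights by Brouwer's theorem appears in multiple-source adaptation \cite{mansour}. Making few cuts and rounding them with McDiarmid's inequality was used for the discrepancy of non-additive set functions \cite{dupre,hollender}, where it gives bounds of order $\sqrt{k\log k}$. To go below this order we reduce the dimension inside the fixed-point argument, using a continuous sparse approximation of the kind studied in \cite{devore}.

\section{Problem Formulation}

\subsection{Notations and Preliminaries}

A record $W=(\mathbf C,\mathbf Z,L)$ consists of protected attributes $\mathbf C$, other attributes $\mathbf Z$, and a label $L\in\{-1,1\}$. It is drawn from a population $P$. The classifier sees an input $X$, which may be $\mathbf Z$ or $(\mathbf C,\mathbf Z)$. A classifier is a function $h$ with values in $[-1,1]$, and it predicts the positive label with probability $(1+h(X))/2$. Deterministic classifiers take values $\pm1$. For a class $\cH$, the set of its mixtures is $\conv(\cH)$.

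We write $\langle a,h\rangle=\E[a(W)h(X)]$. Logarithms are natural. The letters $c,c_0,c_1,C_0,C_1$ denote positive absolute constants, and $c$ may change between uses.

\subsection{Model Discrimination and the Learner}

\begin{definition}[Discrimination Measures]
Let $a_0(W)=L$, and let $a_1,\dots,a_k$ be given functions of a record with values in $[-1,1]$. Put $s_i(h)=\langle a_i,h\rangle$. The error of $h$ is $(1-s_0(h))/2$, and its discrimination in prediction is
\[
\mathrm{DE}(h)=\max_{1\le i\le k}|s_i(h)|.
\]
\end{definition}

The usual measures have this form up to scale. They compare the probability of a positive prediction under two distributions $Q^+$ and $Q^-$. If $a=(dQ^+/dP-dQ^-/dP)/\Gamma$ is bounded by one, the difference of the two probabilities is $\Gamma\langle a,h\rangle/2$. For the total causal effect of \cite{zhang}, which equals the risk difference, $Q^\pm$ are the distributions of the two groups. In particular, for a balanced attribute $C\in\{-1,1\}$ the risk difference is $\langle C,h\rangle$. For an identifiable path-specific effect, $Q^\pm$ are the distributions of the classifier's input under the two interventions. Equalized odds gives two measures, and subgroup parity \cite{kearns} gives the weight $\mathbf 1_G-P(G)$ for each subgroup $G$. If the weights are estimated from separate data, our results apply to the estimates, and each $s_i$ changes by at most the $L_1(P)$ estimation error.

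A learner $\cA$ maps $n$ labeled inputs to a classifier. Any random seed is regarded as fixed. We may run $\cA$, but we know nothing about its internals. The training data $\cD$ consists of $n\ge2$ independent records $W^{(1)},\dots,W^{(n)}$.

\begin{definition}[Influence]
The influence $\beta$ of $\cA$ is the largest value of $|s_i(\cA(\cD'))-s_i(\cA(\cD''))|$ over $0\le i\le k$ and over labelings $\cD',\cD''$ of the training inputs that differ in one label.
\end{definition}

For a deterministic classifier, $\beta$ is at most twice the largest fraction of the population whose prediction one label can change. This bounds the influence of partition and nearest-neighbor rules. For an averaged ensemble of arbitrary base learners on fixed subsamples, $\beta$ is at most twice the largest fraction of members that share a record. Uniformly stable learners \cite{bousquet}, such as regularized kernel machines with clipped output, are further examples.

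\begin{definition}[Regret]\label{def:regret}
The learner competes with $\cH$ with regret $r_n(\cdot)\ge0$ if the following holds for every distribution of $(X,L')$ with $L'\in\{-1,1\}$ and the population's distribution of $X$. With probability at least $1-\delta$, its output $h$ on $n$ independent examples satisfies
\[
\E[L'h(X)]\ge\sup_{g\in\cH}\E[L'g(X)]-r_n(\delta).
\]
\end{definition}

This is the ordinary agnostic learning guarantee, and it makes no reference to discrimination. The output need not belong to $\cH$. We study two problems.

\begin{problem}[Steer Discrimination in Prediction]
Given $\cA$, $\cD$ and a target classifier $h^*$, determine how closely $\cA(\cD^*)$ can match the accuracy and discrimination of $h^*$, where $\cD^*$ differs from $\cD$ only in its labels.
\end{problem}

\begin{problem}[Remove Discrimination in One Phase]
Given $\cA$, $\cD$ and a threshold $\tau$, find such a $\cD^*$ with $\mathrm{DE}(\cA(\cD^*))\le\tau$ and nearly optimal accuracy, without knowing $\cH$ or $h^*$.
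\end{problem}

\section{Steer Discrimination in Prediction}

\subsection{Block Relabelings}

Let $I=\{0,1,-1,\dots,k,-k\}$, in this order, and let $N=2k+1$. Put $a_{-i}=-a_i$ and $s_{-i}=-s_i$ for $i\ge1$. For $\lambda\in\R^I$ write $a_\lambda=\sum_i\lambda_ia_i$, and denote the probability simplex in $\R^I$ by $\Delta$.

For each record $j$ and each $i\in I$, draw a label $l^{(j)}_i\in\{-1,1\}$ with mean $a_i(W^{(j)})$, independently given the records. Thus $l^{(j)}_0$ is the original label. Also draw an independent, uniformly random order of the records. These draws are made once, and the results of this section hold for every outcome.

\begin{definition}[Block Relabeling]
Let $m=(m_i)_{i\in I}$ be nonnegative integers with sum $n$. Cut the ordered records into consecutive blocks of sizes $m_i$, and give record $j$ the label $l_i^{(j)}$ if it lies in block $i$. Denote the resulting dataset, in its original order, by $\cD_m$, and put $h_m=\cA(\cD_m)$. For $t\ge1$, let $\mathcal B_t$ be the set of $m$ with at most $t+1$ nonzero entries.
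\end{definition}

So $\mathcal B_t$ consists of the relabelings with at most $t$ cuts. Training on $\cD_m$ asks the learner to make $\langle a_{m/n},h\rangle$ large. We measure its shortfall against $h^*$ by
\[
R_t(h^*)=\max_{m\in\mathcal B_t}\ \langle a_{m/n},h^*-h_m\rangle .
\]
Section~\ref{sec:remove} bounds this by the regret. We first interpolate between block relabelings.

\begin{proposition}\label{prop:interpolate}
There are classifiers $\bar h_\lambda$, $\lambda\in\Delta$, such that each $s_i(\bar h_\lambda)$ is continuous in $\lambda$. Moreover, if $\lambda$ has at most $t+1$ nonzero entries, then
\begin{enumerate}
\item $\langle a_\lambda,h^*-\bar h_\lambda\rangle\le R_t(h^*)+4t/n$ for every classifier $h^*$;
\item some $m\in\mathcal B_t$ satisfies $s_i(h_m)\ge s_i(\bar h_\lambda)-\beta\sqrt{t\log(2N)/2}$ for all $i\in I$.
\end{enumerate}
\end{proposition}

\begin{proof}
Divide $[0,n]$ into consecutive intervals of lengths $n\lambda_i$. Place the $j$th record in the random order at an independent uniform point of $(j-1,j)$, and assign it to the interval containing that point. The points are increasing, so this is a block relabeling with a random size vector $m$. Define $\bar h_\lambda=\E_m h_m$. The probability that a record falls in a given interval is continuous in $\lambda$. Hence so is the distribution of $m$, which proves continuity.

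Suppose that $\lambda$ has at most $t+1$ nonzero entries. Then $m\in\mathcal B_t$, and there are at most $t$ interior endpoints. The number of records to the left of an endpoint differs from its position by at most one. Therefore $\|m-n\lambda\|_1\le2t$, and
\[
\langle a_\lambda,h^*-h_m\rangle\le\langle a_{m/n},h^*-h_m\rangle+2\|\lambda-m/n\|_1\le R_t(h^*)+4t/n .
\]
Averaging over $m$ proves the first claim.

At most $t$ records have a random assignment. Their assignments are independent, and changing one changes $s_i(h_m)$ by at most $\beta$. The second claim is immediate if $\beta=0$. Otherwise, McDiarmid's inequality \cite{mcdiarmid} gives
\[
\Pr\big(s_i(h_m)<s_i(\bar h_\lambda)-x\big)\le e^{-2x^2/(t\beta^2)} .
\]
For $x=\beta\sqrt{t\log(2N)/2}$ this is $1/(2N)$. A union bound over $I$ completes the proof.
\end{proof}

\subsection{Bounding the Number of Blocks}

Using a block for every measure makes Proposition~\ref{prop:interpolate} useless once $k$ exceeds $\beta^{-2}$. Nor can we find good weights first and sparsify them afterwards, since that changes many labels and may change the classifier completely. We need a sparsification that is continuous, so that it can be applied before the weights are chosen.

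\begin{fact}[Carl and Pajor \cite{carl}]\label{fact:carl}
Let $g_1,\dots,g_N$ have norm at most one in a Hilbert space, and let $1\le t\le N$. There is a linear map $\Pi:\R^N\to\R^t$ such that
\[
\Big\|\sum_i\nu_ig_i\Big\|\le C_0\sqrt{\frac{\log(1+N/t)}{t}}\;\|\nu\|_1\qquad\text{whenever }\Pi\nu=0 .
\]
\end{fact}

Put $w_t=C_0\sqrt{\log(1+N/t)/t}$ for $t\le k$, and $w_t=0$ for $t>k$.

\begin{proposition}\label{prop:sparse}
There is a continuous map $\phi:\Delta\to\Delta$ such that every $\phi(\lambda)$ has at most $t+1$ nonzero entries and $\|a_{\phi(\lambda)}-a_\lambda\|_{L_2(P)}\le2w_t$.
\end{proposition}

\begin{proof}
If $t\le k$, take $\Pi$ from Fact~\ref{fact:carl} for the vectors $a_i\in L_2(P)$. If $t>k$, take $\Pi\nu=(\nu_0,\nu_1-\nu_{-1},\dots,\nu_k-\nu_{-k})$. In both cases $\Pi$ has rank at most $t$, and $\|a_\nu\|_{L_2(P)}\le w_t\|\nu\|_1$ on its kernel.

Each vertex of the polytope $\Pi(\Delta)$ is the image of a standard basis vector $e_i$. Fix one such index for each vertex, and triangulate the polytope without adding vertices. Let $\phi(\lambda)$ be the barycentric coordinates of $\Pi\lambda$ in this triangulation, placed at the fixed indices. These coordinates agree on common faces, so $\phi$ is continuous. Each simplex has at most $t+1$ vertices. Finally, $\Pi(\phi(\lambda)-\lambda)=0$ and $\|\phi(\lambda)-\lambda\|_1\le2$, which gives the norm bound.
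\end{proof}

\subsection{Bounding the Distance to the Target}

We can now answer the first problem. Define
\[
\rho_t=4w_t+\beta\sqrt{t\log(2N)/2}+4t/n .
\]

\begin{theorem}\label{thm:steer}
For every learner, every classifier $h^*$ and every $t\ge1$, some $m\in\mathcal B_t$ satisfies
\[
s_0(h_m)\ge s_0(h^*)-R_t(h^*)-\rho_t,\qquad
\max_{1\le i\le k}|s_i(h_m)-s_i(h^*)|\le R_t(h^*)+\rho_t .
\]
For $t=\min\{k+1,\lceil1/\beta\rceil\}$,
\begin{equation}\label{eq:loss}
\rho_t=O\Big(\min\big\{\beta\sqrt{k\log2k},\ \sqrt{\beta\log2k}\big\}+t/n\Big).
\end{equation}
\end{theorem}

\begin{proof}
For $\lambda\in\Delta$ and $i\in I$, let $v_i(\lambda)=s_i(h^*)-s_i(\bar h_{\phi(\lambda)})$. By Propositions~\ref{prop:interpolate} and~\ref{prop:sparse}, $v$ is continuous. By Brouwer's theorem, the map sending $\lambda$ to the Euclidean projection of $\lambda+v(\lambda)$ onto $\Delta$ has a fixed point. At this point $v(\lambda)\cdot(\lambda'-\lambda)\le0$ for all $\lambda'\in\Delta$, so $\max_iv_i(\lambda)=\sum_i\lambda_iv_i(\lambda)$. Writing $\mu=\phi(\lambda)$, we obtain
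\begin{align*}
\max_{i\in I}\big(s_i(h^*)-s_i(\bar h_\mu)\big)
&=\langle a_\mu,h^*-\bar h_\mu\rangle+\langle a_\lambda-a_\mu,h^*-\bar h_\mu\rangle\\
&\le R_t(h^*)+4t/n+4w_t .
\end{align*}
The first term is bounded by Proposition~\ref{prop:interpolate}. The second is bounded by Proposition~\ref{prop:sparse}, the Cauchy--Schwarz inequality and $|h^*-\bar h_\mu|\le2$.

The second claim of Proposition~\ref{prop:interpolate}, applied to $\mu$, gives $m\in\mathcal B_t$ with $s_i(h^*)-s_i(h_m)\le R_t(h^*)+\rho_t$ for all $i\in I$. Since $s_{-i}=-s_i$, this is the assertion.

For Eq.~\eqref{eq:loss}, if $t=k+1$ then $w_t=0$ and $k\le1/\beta$, so the first entry is the minimum. Otherwise $k\ge1/\beta$ and $t=\lceil1/\beta\rceil\le3/\beta$. The second entry is then the minimum, and it bounds the first two terms of $\rho_t$ up to a constant.
\end{proof}

The averaged classifiers $\bar h_\lambda$ occur only in the proof. The conclusion concerns one run of $\cA$ on one dataset with binary labels. That dataset need not be discrimination-free: in the terms of \cite{zhang}, its discrimination offsets the error bias that it induces. Since the theorem matches the values $s_i(h^*)$, it also controls continuous nonlinear functions of them, such as ratios of acceptance rates or differences in precision.

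Suppose instead that the learner accepts labels in $[-1,1]$ and that each $s_i$ of its output is continuous in those labels. This holds, for instance, for a smooth network trained by a fixed number of gradient steps. Let $h_\lambda$ be its output on the labels $a_\lambda(W^{(j)})$. The same fixed point, with $h_\lambda$ in place of $\bar h_{\phi(\lambda)}$, matches $h^*$ within $\sup_\lambda\langle a_\lambda,h^*-h_\lambda\rangle$. No bound on the influence is then needed.

\section{Remove Discrimination in One Phase}\label{sec:remove}

We now turn to the second problem. Note that
\[
|\mathcal B_t|\le K:=N^{t+1}(n+1)^t .
\]
We use a validation sample of $n$ further independent records, and write $\hat s_i$ for the empirical version of $s_i$ on it. For a confidence parameter $\delta$, put $\alpha=\sqrt{2\log(2NK/\delta)/n}$. The framework is given in Algorithm~\ref{alg:one}.

\begin{algorithm}[h]
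\DontPrintSemicolon
Draw the labels $l^{(j)}_i$ and the random order. Run $\cA$ on $\cD_m$ for each $m\in\mathcal B_t$.\;
Among the $m$ with $\max_{1\le i\le k}|\hat s_i(h_m)|\le\tau-\alpha$, choose one maximizing $\hat s_0(h_m)$ and release $\cD^*=\cD_m$. If there is none, report failure.\;
\caption{One-phase framework.}\label{alg:one}
\end{algorithm}

The examples in $\cD_m$ are not independent, so Definition~\ref{def:regret} does not apply directly. The next proposition deals with this.

\begin{proposition}\label{prop:regret}
If $\cA$ competes with $\cH$ with regret $r_n$, then with probability at least $1-\delta$,
\[
R_t(h^*)\le r_n(\delta/K^2)\qquad\text{for all }h^*\in\conv(\cH).
\]
\end{proposition}

\begin{proof}
Fix $m\in\mathcal B_t$. Suppose that each record were assigned to block $i$ independently with probability $m_i/n$. The relabeled examples would be independent copies of a pair $(X,L')$ with $\E[L'h(X)]=\langle a_{m/n},h\rangle$. Hence the output would fall short of $\sup_{g\in\cH}\langle a_{m/n},g\rangle$ by more than $r_n(\delta/K^2)$ with probability at most $\delta/K^2$.

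Conditioned on the block sizes being $m$, this dataset has the distribution of $\cD_m$. The vector $m$ is a mode of the multinomial distribution of the sizes, which has at most $(n+1)^t\le K$ outcomes. So the conditioning event has probability at least $1/K$, and the failure probability for $\cD_m$ is at most $\delta/K$. Take a union bound over $\mathcal B_t$. By linearity, the supremum over $\cH$ equals that over $\conv(\cH)$.
\end{proof}

\begin{theorem}\label{thm:remove}
Let $\cA$ compete with $\cH$ with regret $r_n$, and put $\gamma=r_n(\delta/K^2)+\rho_t+2\alpha$. With probability at least $1-2\delta$, the following holds for every $h^*\in\conv(\cH)$ with $\mathrm{DE}(h^*)\le\tau-\gamma$. Algorithm~\ref{alg:one} releases a dataset $\cD^*$, and
\[
\mathrm{DE}(\cA(\cD^*))\le\tau,\qquad s_0(\cA(\cD^*))\ge s_0(h^*)-\gamma .
\]
\end{theorem}

\begin{proof}
The classifiers $h_m$ are independent of the validation sample. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $|\hat s_i(h_m)-s_i(h_m)|\le\alpha$ for all $i$ and all $m\in\mathcal B_t$. Assume this event and that of Proposition~\ref{prop:regret}. Theorem~\ref{thm:steer} gives $m$ with $\mathrm{DE}(h_m)\le\tau-2\alpha$ and $s_0(h_m)\ge s_0(h^*)-\gamma+2\alpha$. This $m$ passes the test in the algorithm. The selected classifier passes it too, so its discrimination is at most $\tau$. Its value of $s_0$ is at least $s_0(h_m)-2\alpha$.
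\end{proof}

Substituting $t=k+1$ or $t=\lceil\min\{1/\beta,\sqrt n\}\rceil$, and using $\log K=O(t\log(nk))$, gives the following rates.

\begin{corollary}\label{cor:rate}
Suppose that the influence is always at most a fixed $\beta\le2$ and that $r_n(\delta)=O(\sqrt{(d+\log(1/\delta))/n})$. For a suitable $t$, Theorem~\ref{thm:remove} holds with $\gamma$ at most a constant times
\[
\sqrt{\frac{d+\log(1/\delta)}{n}}+\min\left\{\beta\sqrt{k\log2k}+\sqrt{\frac{k\log(nk)}{n}}+\frac kn,\ \ \sqrt{\beta\log2k}+\frac{\sqrt{\log(nk)}}{n^{1/4}}\right\}.
\]
\end{corollary}

For a single measure, which is the setting of \cite{zhang}, enumeration can be replaced by bisection. Unlike the search in \cite{omnifair}, this needs no monotonicity.

\begin{proposition}\label{prop:bisect}
Let $k=t=1$, $R=r_n(\delta/K^2)$ and $\beta\le\tau$. On the event in the proof of Theorem~\ref{thm:remove}, for every $h^*\in\conv(\cH)$ with $\mathrm{DE}(h^*)\le\tau-R-2\alpha$, bisection finds $\cD^*$ with
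\[
\mathrm{DE}(\cA(\cD^*))\le\tau,\qquad s_0(\cA(\cD^*))\ge s_0(h^*)-R-\beta
\]
in at most $1+\lceil\log_2n\rceil$ training runs.
\end{proposition}

\begin{proof}
If $|\hat s_1(\cA(\cD))|\le\tau-\alpha$, release $\cD$. Otherwise assume by symmetry that $\hat s_1(\cA(\cD))>\tau-\alpha$. Let $g_q$ be the output when the last $q$ ordered records form block $-1$ and the others keep their labels. Proposition~\ref{prop:regret} gives
\begin{equation}\label{eq:path}
(1-q/n)\big(s_0(h^*)-s_0(g_q)\big)+(q/n)\big(s_1(g_q)-s_1(h^*)\big)\le R .
\end{equation}
At $q=n$ this implies $\hat s_1(g_n)\le\tau-\alpha$. Hence bisection finds $q<n$ with $\hat s_1(g_q)>\tau-\alpha\ge\hat s_1(g_{q+1})$. Then $s_1(g_q)>\tau-2\alpha\ge s_1(h^*)+R$, so Eq.~\eqref{eq:path} gives $s_0(g_q)\ge s_0(h^*)-R$. Release the dataset for $q+1$, which differs in at most one label. Then $s_0(g_{q+1})\ge s_0(h^*)-R-\beta$ and $-\tau\le\tau-2\alpha-\beta\le s_1(g_{q+1})\le\tau$.
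\end{proof}

\section{Optimality Evaluation}

In this section, we compare the framework with every possible pre-process method, including those that modify features. In both lower bounds, the measures are the risk differences of $k$ balanced binary attributes.

\subsection{Setup}

We use three known results.

\begin{fact}[Litvak et al.\ \cite{litvak}]\label{fact:signs}
If $C_1M\le k\le2^M$, there are $k$ vectors in $\{-1,1\}^M$ whose symmetric convex hull contains $cy$ for every $y$ with $\|y\|_\infty\le1$ and $\|y\|_2\le\sqrt{\log(2k/M)}$.
\end{fact}

\begin{fact}[Kashin \cite{kashin}]\label{fact:kashin}
For even $M$, there is an $M\times(M/2)$ matrix $G$ with orthonormal columns such that $\|Gu\|_1\ge c_0\sqrt M\|u\|_2$ for all $u$.
\end{fact}

\begin{fact}[Chen and Teng \cite{chen}]\label{fact:chen}
Fix $p\ge2$. Call $f:\{-T,\dots,T\}^p\to\{0,\pm e_1,\dots,\pm e_p\}$ admissible if $x+f(x)$ always lies in the grid and no two points at $\ell_\infty$ distance one have opposite nonzero values. A randomized algorithm that finds a zero of every admissible $f$ with probability at least $2/3$ needs $\Omega(T^{p-1})$ evaluations of $f$ in the worst case.
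\end{fact}

\begin{proposition}\label{prop:matrix}
Let $M\le k$ be a power of two. There is $A\in\{-1,1\}^{k\times M}$ such that every $v\in\R^M$ with at least $q\ge1$ coordinates of absolute value one satisfies
\[
\|Av\|_\infty\ge c\min\big\{q,\sqrt{q\log(2k/M)}\big\}.
\]
\end{proposition}

\begin{proof}
Rows may be repeated. If $k<C_1M$, a Hadamard matrix gives $\|Av\|_\infty\ge\|v\|_2\ge\sqrt q$. If $k>2^M$, taking all sign vectors gives $\|Av\|_\infty=\|v\|_1\ge q$. Otherwise take the rows from Fact~\ref{fact:signs}. Let $y$ equal $\min\{1,\sqrt{\log(2k/M)/q}\}\,v$ on $q$ coordinates of absolute value one, and zero elsewhere. Then $\|Av\|_\infty\ge c\,y\cdot v$, which is the claim.
\end{proof}

\subsection{Lower Bound Results}

We first show that the influence term cannot be avoided, even for a very ordinary learner and unlimited data.

\begin{theorem}\label{thm:loss}
Let $k\ge2$ and $0<\beta\le1/2$. There is a population with finitely many inputs and a classifier $h^*$ with $\mathrm{DE}(h^*)=0$ for which the following holds. The learner that takes a majority vote at each input has influence at most $\beta$, and competes with all classifiers with regret tending to zero. Yet its output $h$ on every dataset satisfies
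\[
\mathrm{DE}(h)+s_0(h^*)-s_0(h)\ge c\min\big\{\beta\sqrt k,\ \sqrt{\beta\log(2+\beta k)},\ 1\big\}.
\]
\end{theorem}

\begin{proof}
Let $M\ge2$ be the largest power of two not exceeding $\min\{k,1/\beta\}$. Take $A$ from Proposition~\ref{prop:matrix}, and let $\bar A_i$ be the mean of row $i$. There are $M$ free inputs and $M$ anchor inputs, each with probability $\beta/2$, and one idle input with the remaining probability. The label is $1$ on half of the anchors, $-1$ on the other half, and a fair coin elsewhere. The $i$th protected attribute takes values $\pm1$. Its conditional mean is $A_{ix}$ at free input $x$, $-\bar A_i$ at every anchor, and $0$ at the idle input. It is therefore balanced. Let $h^*$ equal the label on the anchors and $0$ elsewhere. Then $\mathrm{DE}(h^*)=0$.

Majority vote, with ties resolved to $1$, minimizes the empirical error over the finite class of all deterministic classifiers, so its regret tends to zero. One label affects one input. The idle input contributes nothing to any $s_i$, so the influence is at most $\beta$.

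Let $h$ be any deterministic classifier. Suppose that it has values $v\in\{-1,1\}^M$ on the free inputs and errs on $e$ anchors. Then $s_0(h^*)-s_0(h)=\beta e$, and the sum of $h$ over the anchors is at most $2e$ in absolute value. Thus $|s_i(h)|\ge\frac\beta2|(Av)_i|-\beta e$, and
\[
\mathrm{DE}(h)+s_0(h^*)-s_0(h)\ge\tfrac\beta2\|Av\|_\infty\ge c\beta\min\big\{M,\sqrt{M\log(2k/M)}\big\}.
\]
Since $M$ is within a factor of two of $\min\{k,1/\beta\}$, the theorem follows.
\end{proof}

Hence the influence term in Eq.~\eqref{eq:loss}, whenever it is below one, is optimal up to $O(\sqrt{\log2k})$. It is optimal up to a constant if $k\ge\beta^{-2}$, since then $\beta k\ge\sqrt k$.

We next count training runs. Fix $k$ and a tolerance $\epsilon\in(0,1)$, and put
\[
t^*=\min\big\{k,\ \epsilon^{-2}\log(2+k\epsilon^2)\big\}.
\]
Some $t=O(t^*)$ satisfies $4w_t\le\epsilon/2$. Suppose that $\beta$ and $r_n(\delta/K^2)$ tend to zero as $n$ grows, and that $\conv(\cH)$ contains a classifier without discrimination. For large $n$, Theorem~\ref{thm:remove} then applies with $\gamma\le\tau=\epsilon$, and Algorithm~\ref{alg:one} uses $n^{O(t^*)}$ runs. The order of this exponent cannot be improved.

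\begin{theorem}\label{thm:runs}
Let $k\ge4$, and let $\epsilon>0$ be below a suitable absolute constant. There are a population, a class $\cH$ with $0\in\conv(\cH)$, and for every large $n$ a family of learners, with the following properties.
\begin{enumerate}
\item Each learner has influence $O(n^{-1/4})$ and competes with $\cH$ with regret $O(n^{-1/4}+\sqrt{\log(1/\delta)/n})$. The implied constants depend only on $k$ and $\epsilon$.
\item Consider any randomized procedure that, for each learner in the family, finds with probability at least $2/3$ a dataset $\cD^*$ of size $n$ with $\mathrm{DE}(\cA(\cD^*))\le\epsilon$. It needs at least $n^{ct^*}$ training runs in the worst case, even if it knows the population and may choose both inputs and labels.
\end{enumerate}
\end{theorem}

\begin{proof}
We build a learner that makes many deterministic predictions, and hence discriminates, unless its training data reveals a zero of an admissible function.

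\emph{The population.} Let $\kappa=c_0^2/16$. Let $M$ be the largest power of two not exceeding $\min\{k,c_1\epsilon^{-2}\log(2+k\epsilon^2)\}$, where $c_1\le1$. Then $\log(2k/M)\ge c\log(2+k\epsilon^2)$, so $\log(2k/M)/M\ge c\epsilon^2/c_1$. Choose $c_1$ small, and then $\epsilon$ small. We get $M\ge4$ and $M\ge c_1t^*/2$, and the matrix of Proposition~\ref{prop:matrix} satisfies
\begin{equation}\label{eq:many}
\|Av\|_\infty>\epsilon M\quad\text{whenever more than $\kappa M$ coordinates of $v$ equal $\pm1$.}
\end{equation}
The input $(x,b)$ is uniform on $\{1,\dots,M\}\times\{-1,1\}$, the $i$th protected attribute is $bA_{ix}$, and the label is a fair coin. For $v\in[-1,1]^M$ let $h^v(x,b)=bv_x$, so that $\mathrm{DE}(h^v)=\|Av\|_\infty/M$. Put $\cH=\{h^v:v\in\{-1,1\}^M\}$.

\emph{A vector field.} Let $p=M/2$ and $T=\lfloor\sqrt n\rfloor$, and let $f$ be admissible. For $1\le i\le p$, let $U_i^\pm\subset\R^p$ be the union of the half-space $\{y:\pm y_i\ge T+\frac12\}$ and the closed cubes of side one centered at the grid points where $f=\mp e_i$. By admissibility, $U_i^+$ and $U_i^-$ are at $\ell_\infty$ distance at least one. Using this distance, define
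\[
u_i(y)=\big(1-\dist(y,U_i^+)\big)_+-\big(1-\dist(y,U_i^-)\big)_+ .
\]
Each $u_i$ is $2$-Lipschitz, takes values in $[-1,1]$, and equals $\pm1$ on $U_i^\pm$. It follows that
\begin{equation}\label{eq:outward}
y\cdot u(y)\ge-p(T+1)\qquad\text{for all }y .
\end{equation}
Also, $\|u(y)\|_\infty=1$ unless $y$ lies in the cube centered at a zero of $f$. Computing $u(y)$ takes at most $3^p$ evaluations of $f$.

\emph{The learner.} Take $G$ from Fact~\ref{fact:kashin}, and put $B=5p(T+1)$ and $\eta=1/(8M)$. Given examples $(x^{(j)},b^{(j)},l^{(j)})$, the learner computes
\[
\mu_x=\frac1n\sum_{j:\,x^{(j)}=x}b^{(j)}l^{(j)},\qquad z=Bn^{1/4}\mu,
\]
and obtains $\bar z$ by clipping each coordinate of $z$ to $[-B,B]$. It then computes
\[
g=G\,u(G^\top\bar z),\qquad \omega=g+z-\bar z .
\]
It outputs $h^v$, where $v$ is $\omega/\eta$ clipped to $[-1,1]^M$.

One label changes $z$ by at most $2Bn^{-3/4}=O(n^{-1/4})$. The map $z\mapsto v$ has a Lipschitz constant depending only on $M$, which proves the influence bound. Since $|g_x|\le\sqrt p\le B-\eta$, we have $v_x=\operatorname{sign}\mu_x$ whenever $|z_x|\ge2B$, that is, whenever $|\mu_x|\ge2n^{-1/4}$. So the empirical correlation $v\cdot\mu$ is within $4Mn^{-1/4}$ of its maximum $\|\mu\|_1$ over $\cH$. Hoeffding's inequality over the $2^M$ members of $\cH$, extended to their mixtures by linearity, gives the regret bound.

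\emph{The learner discriminates away from the zeros.} Suppose that $\|u(G^\top\bar z)\|_\infty=1$, so that $\|g\|_1\ge\|g\|_2\ge1$. We claim that $S=\{x:|\omega_x|\ge\eta\}$ has more than $\kappa M$ elements. If not, Fact~\ref{fact:kashin} gives
\[
\sum_{x\in S}|g_x|\le\sqrt{\kappa M}\,\|g\|_2\le\tfrac14\|g\|_1 .
\]
For $x\notin S$ we have $\bar z_xg_x\le-B|g_x|+2B\eta$. Indeed, if $|z_x|\le B$, then $|g_x|<\eta$. If $z_x>B$, then $\bar z_x=B$ and $g_x<\eta$. The case $z_x<-B$ is symmetric. Summing over all coordinates,
\[
\bar z\cdot g\le B\Big(\sum_{x\in S}|g_x|-\sum_{x\notin S}|g_x|+2\eta M\Big)\le B\Big(-\tfrac12\|g\|_1+\tfrac14\Big)\le-\frac B4 .
\]
However, Eq.~\eqref{eq:outward} at $y=G^\top\bar z$ gives $\bar z\cdot g\ge-B/5$. This contradiction proves the claim. Since $|v_x|=1$ on $S$, Eq.~\eqref{eq:many} gives $\mathrm{DE}(h^v)>\epsilon$.

\emph{Counting runs.} For any dataset on which the output has discrimination at most $\epsilon$, the point $G^\top\bar z$ therefore lies in the cube of a zero of $f$. This point is computed from the dataset without using $f$. A procedure with $q$ runs thus finds a zero with at most $3^p(q+1)$ evaluations. By Fact~\ref{fact:chen}, $q=\Omega(n^{(p-1)/2})$. Finally, $(p-1)/2\ge M/8\ge c_1t^*/16$, which proves the theorem for large $n$.
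\end{proof}

\section{Conclusions}

In this paper, we asked whether a pre-process method can guarantee non-discrimination in prediction without any change to the learner or its output. We showed that: (1) for every learner with small regret and small influence, a block relabeling matches the best non-discriminatory mixture of the classifiers it competes with; (2) the dependence on the influence is nearly optimal; and (3) the exponent of the number of training runs has the optimal order, while one measure needs only logarithmically many runs. The guarantee requires access to the learner that will be used, and it does not limit the number of modified labels. It remains open whether the factor $\sqrt{\log2k}$ is needed for small $k$, and whether the $n^{-1/4}$ term in Corollary~\ref{cor:rate} can be improved.

\begin{thebibliography}{99}\small

\bibitem{agarwal} A. Agarwal, A. Beygelzimer, M. Dud\'ik, J. Langford, and H. Wallach. A reductions approach to fair classification. In \emph{ICML}, 2018.

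\bibitem{bousquet} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2, 2002.

\bibitem{calmon} F. Calmon, D. Wei, B. Vinzamuri, K. N. Ramamurthy, and K. R. Varshney. Optimized pre-processing for discrimination prevention. In \emph{NIPS}, 2017.

\bibitem{carl} B. Carl and A. Pajor. Gelfand numbers of operators with values in a Hilbert space. \emph{Inventiones Mathematicae}, 94, 1988.

\bibitem{chen} X. Chen and S.-H. Teng. Paths beyond local search: A tight bound for randomized fixed-point computation. In \emph{FOCS}, 2007.

\bibitem{cotter} A. Cotter, H. Narasimhan, and M. Gupta. On making stochastic classifiers deterministic. In \emph{NeurIPS}, 2019.

\bibitem{devore} R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Mathematica}, 63, 1989.

\bibitem{dupre} M. Dupr\'e la Tour and K. Fujii. Discrepancy and fair division for non-additive valuations. Preprint, 2025.

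\bibitem{feldman} M. Feldman, S. Friedler, J. Moeller, C. Scheidegger, and S. Venkatasubramanian. Certifying and removing disparate impact. In \emph{KDD}, 2015.

\bibitem{hardt} M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. In \emph{NIPS}, 2016.

\bibitem{hollender} A. Hollender, P. Manurangsi, R. Meka, and W. Suksompong. Discrepancy beyond additive functions with applications to fair division. Preprint, 2025.

\bibitem{kamiran} F. Kamiran and T. Calders. Data preprocessing techniques for classification without discrimination. \emph{Knowledge and Information Systems}, 33, 2012.

\bibitem{kashin} B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya}, 41, 1977.

\bibitem{kearns} M. Kearns, S. Neel, A. Roth, and Z. S. Wu. Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. In \emph{ICML}, 2018.

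\bibitem{litvak} A. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. \emph{Advances in Mathematics}, 195, 2005.

\bibitem{mansour} Y. Mansour, M. Mohri, and A. Rostamizadeh. Domain adaptation with multiple sources. In \emph{NIPS}, 2008.

\bibitem{mcdiarmid} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.

\bibitem{sohn} J. Sohn, G. Lin, and Q. Song. Task-tailored pre-processing: Fair downstream supervised learning. arXiv:2601.11897, 2026.

\bibitem{zafar} M. B. Zafar, I. Valera, M. Gomez Rodriguez, and K. P. Gummadi. Fairness constraints: Mechanisms for fair classification. In \emph{AISTATS}, 2017.

\bibitem{zeng} X. Zeng, G. Cheng, and E. Dobriban. Bayes-optimal fair classification with linear disparity constraints via pre-, in-, and post-processing. Preprint, 2024.

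\bibitem{omnifair} H. Zhang, X. Chu, A. Asudeh, and S. B. Navathe. OmniFair: A declarative system for model-agnostic group fairness in machine learning. In \emph{SIGMOD}, 2021.

\bibitem{zhang} L. Zhang, Y. Wu, and X. Wu. Achieving non-discrimination in prediction. In \emph{IJCAI}, 2018. arXiv:1703.00060.

\end{thebibliography}

\end{document}
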